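\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Opacity of contracting analytic systems]{Opacity of contracting analytic systems with generic quantizers: A complete bisimulation criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study exact opacity of discrete-time nonlinear systems whose inputs are visible to the intruder and whose outputs are quantized by comparators, a tie being read either way. The dynamics are real-analytic, locally invertible and incrementally exponentially stable on a compact semialgebraic set. The inputs range over a convex body, the initial set is compact, and the secret set is open. No controllability or observability is assumed.

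For all but countably many values of each threshold, we prove that refinement of the bisimulation relation stops after finitely many steps, although the quotient may be a continuum. We also prove that initial-state opacity holds if and only if every secret run of one fixed length is matched by a non-secret run ending in a bisimilar state. For polynomial data, this gives a procedure that never errs and decides initial-state opacity on an open set of thresholds of full measure. It also decides current-state, $K$-step and infinite-step opacity there, unless the secret set touches the attractor without meeting it. Initial-state opacity is undecidable if exceptional thresholds are allowed. It is undecidable on a whole interval of thresholds if the dynamics are only nonexpansive, if local invertibility is dropped, or if one input is hidden.
\end{abstract}

\maketitle

\section{Introduction}

A system is opaque if an intruder who watches it can never be certain that it has been in a secret state. The property comes from computer security \cite{Maz,BKMR}. Its standard variants are initial-state, current-state, $K$-step and infinite-step opacity. For finite automata they are decided by constructing state estimators; see, e.g., \cite{SH,YL}. For infinite-state systems opacity is undecidable in general \cite{BKMR}, and already so for labeled Petri nets \cite{TLSG}.

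Zhang, Yin and Zamani \cite{ZYZ} proposed to treat infinite nondeterministic transition systems (NTSs) by (bi)simulation. Their intruder sees inputs as well as outputs, and their relations match transitions carrying the same input. When an opacity-preserving bisimulation links an NTS to a finite one, opacity can be decided on the latter. They close with the problem of applying such relations to more classes of systems. For control systems there are two obstacles. First, the bisimulation quotient is often infinite. Second, opacity is not a property of pairs of states: the non-secret run that covers a secret run may change whenever the observation is extended.

Later work on nonlinear systems turned to approximate opacity. Sufficient conditions for it come from finite abstractions of incrementally stable systems \cite{YZL} and from barrier certificates \cite{LZ}; see the surveys \cite{LTYZ,Yin}. Exact notions have been characterized for linear systems with unquantized outputs \cite{RCM,JK}. We know of no earlier decision procedure for exact opacity on a general class of nonlinear systems with quantized outputs.

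In this paper, we remove both obstacles for analytic, locally invertible, incrementally exponentially stable systems with real-valued observed inputs. The outputs come from finitely many comparators, the initial set is compact, and the secret set is open; Section~\ref{sec:pre} lists the assumptions in full. Each comparator has an at most countable set of exceptional thresholds. Outside these sets we prove the following.
\begin{enumerate}
\item Bisimilarity is determined by input sequences of bounded length (Theorem~\ref{thm:term}).
\item After a fixed transient, a single finite input sequence separates a given state from all members of a compact set of states not bisimilar to it (Theorem~\ref{thm:sep}).
\item Consequently, bisimulation after a bounded delay is necessary as well as sufficient for initial-state opacity (Theorem~\ref{thm:main}).
\item For polynomial data, initial-state opacity is decidable. So are the other three notions, unless the secret set touches the attractor without meeting it (Theorem~\ref{thm:dec}).
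\end{enumerate}
Theorem~\ref{thm:undec} shows that decidability is lost without genericity, without strict contraction, without local invertibility, or with a hidden input.

The closest earlier results concern observability. For polynomial systems with exact outputs, finite determination and universal distinguishing inputs are due to Sontag \cite{Son}. Sussmann \cite{Sus} treated analytic systems in continuous time. In those settings indistinguishability is defined by equations, and we borrow the idea of using chain conditions. With comparators it is defined by inequalities, which obey no chain condition, and each reading supplies one bit. Using the input to place the output on a threshold is familiar for linear systems from Delchamps \cite{Del} and Koplon and Sontag \cite{KS}. Linear systems with finite input alphabets are studied in \cite{FT}. The main new step here is Lemma~\ref{lem:sign}: near the attractor of a nonlinear system, the equations obtained by such placements imply all the inequalities.

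The paper proceeds as follows. Section~\ref{sec:pre} fixes the model. Section~\ref{sec:main} proves the bisimulation criterion, and Section~\ref{sec:ver} turns it into a verification procedure. Section~\ref{sec:nec} shows that the assumptions are needed. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}

Our notation is as follows:
\begin{itemize}
\item $U^*$: the finite sequences over $U$, with $|\alpha|$ the length of $\alpha$;
\item $\inte A$ and $\overline A$: the interior and the closure of a set $A$;
\item $|x|$: the Euclidean norm of a real or complex vector;
\item $\sgn$: the sign function, with values in $\{-1,0,1\}$.
\end{itemize}
Analytic means real-analytic, and countable includes finite.

An NTS consists of states, initial states, secret states, inputs, an input-labeled transition relation, and an output map on states. All our NTSs are total: every state has a successor under every input. A run of length $k$ over $\alpha\in U^k$ is a sequence of $k+1$ states that starts at an initial state and follows transitions labeled by $\alpha$. The definitions of \cite{ZYZ} can then be stated as follows.

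\begin{definition}[Opacity]
A run over $\alpha$ \emph{reveals} an instant $t\le|\alpha|$ if every run over $\alpha$ with the same output sequence is in a secret state at time $t$. An NTS is
\begin{enumerate}
\item \emph{initial-state opaque} if no run reveals the instant $0$;
\item \emph{$K$-step opaque} if no run of any length $k$ reveals an instant $t\ge k-K$, and \emph{current-state opaque} if this holds with $K=0$;
\item \emph{infinite-step opaque} if no run reveals any instant.
\end{enumerate}
\end{definition}

We consider a control system
\[
x_{t+1}=f(x_t,u_t),\qquad x_t\in X\subset\R^n,\quad u_t\in U\subset\R^m,
\]
with $f(X\times U)\subseteq X$, an initial set $X_0\subseteq X$ and a secret set $S\subseteq X$. We write $f_\alpha(x)$ for the state reached from $x$ under $\alpha\in U^*$, so that $f_{\alpha\beta}=f_\beta\circ f_\alpha$. Its derivative in $x$ is $Df_\alpha(x)$. We also put
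\[
F_\alpha(x,x')=(f_\alpha(x),f_\alpha(x')).
\]

The sensor compares $p$ functions $g_1,\dots,g_p$ with thresholds $\theta_1,\dots,\theta_p$. A multilevel quantizer is obtained by repeating a function with several thresholds. With $e_i=g_i-\theta_i$, the possible readings at $x$ are
\[
H(x)=\{y\in\{-1,1\}^p\mid y_i\,e_i(x)\ge0\text{ for all }i\}.
\]
Thus a comparator exactly at its threshold may give either reading.

\begin{definition}[Quantized system]
The NTS $\Sigma$ has states $(x,y)$ with $x\in X$ and $y\in H(x)$. Such a state has output $y$. It is initial if $x\in X_0$ and secret if $x\in S$. Its $u$-successors are the states $(f_u(x),y')$ with $y'\in H(f_u(x))$.
\end{definition}

Unless stated otherwise, we assume the following.
\begin{itemize}
\item[(A0)] $X$ and $U$ are nonempty, compact and semialgebraic, and each is the closure of its interior. $U$ is convex. The map $f$ is analytic near $X\times U$, and each $g_i$ is analytic near $X$. The set $X_0$ is nonempty and compact, and $S$ is open in $X$.
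\item[(A1)] There are $C>0$ and $0<\rho<1$ such that $|f_\alpha(x)-f_\alpha(x')|\le C\rho^{|\alpha|}|x-x'|$ for all $x,x'\in X$ and $\alpha\in U^*$.
\item[(A2)] $Df_u(x)$ is invertible for all $x\in X$ and $u\in U$.
\end{itemize}
Condition (A1) is incremental exponential stability. Condition (A2) is automatic when $f$ comes from sampling a differential equation.

\begin{definition}[Bisimilarity]
For $x,x'\in X$, write $x\approx_T x'$ if $\sgn e_i(f_\alpha(x))=\sgn e_i(f_\alpha(x'))$ for all $i$ and all $\alpha\in U^*$ with $|\alpha|\le T$. Write $x\approx x'$ if this holds for every $T$.
\end{definition}

Equality of all signs at two points means that $H$ agrees at them. Hence the pairs $((x,y),(x',y))$ with $x\approx x'$ satisfy the output and transition conditions of the initial-state opacity-preserving relations in \cite{ZYZ}. The relations $\approx_T$ obey the usual refinement rule: $x\approx_{T+1}x'$ if and only if $x\approx_0x'$ and $f_u(x)\approx_Tf_u(x')$ for all $u$. In particular,
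\begin{equation}\label{eq:fix}
{\approx_T}={\approx_{T+1}}\quad\Longrightarrow\quad{\approx_T}={\approx}.
\end{equation}

We use the following known results.
\begin{itemize}
\item[(T1)] The ring of germs of analytic functions along a compact semialgebraic set is Noetherian \cite{Fri}.
\item[(T2)] In a Noetherian local ring with maximal ideal $\fm$, every ideal $I$ equals $\bigcap_k(I+\fm^k)$ (Krull). If $I=J+\fm I$ for an ideal $J$, then $I=J$ (Nakayama). See \cite{Mat}.
\item[(T3)] A real-valued analytic function on an analytic submanifold of a Euclidean space has countably many critical values \cite{SS}.
\item[(T4)] If $\varphi,\psi$ are continuous subanalytic functions on a compact subanalytic set and $\psi$ vanishes wherever $\varphi$ does, then $|\varphi|\ge c|\psi|^L$ for some $c,L>0$ (\L ojasiewicz; see \cite{BM}).
\item[(T5)] For fixed $n$, any $k$ polynomials of degree at most $d\ge1$ realize $O((kd)^n)$ sign vectors in $\{-1,0,1\}^k$ on $\R^n$ \cite{War,PR}.
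\item[(T6)] The first-order theory of the ordered real field has effective quantifier elimination \cite{Tar}.
\end{itemize}

\section{Bisimulation Relations and Opacity of Quantized Systems}\label{sec:main}

\subsection{The attractor and regular thresholds}

In this subsection, we identify the thresholds that have to be excluded. We first extend the contraction beyond $X$.

\begin{lemma}\label{lem:nbhd}
There are $\varepsilon>0$ and an open set $\Omega\supset X$ in $\R^n$ with the following properties.
\begin{enumerate}
\item For $x\in X$ and $\alpha\in U^*$, each $g_i\circ f_\alpha$ is holomorphic on the complex ball of radius $\varepsilon$ about $x$, with a bound independent of $x$ and $\alpha$.
\item Each $g_i$ is analytic on $\Omega$, and $f$ is analytic near $\Omega\times U$. Each $f_u$ is a local diffeomorphism of $\Omega$ into itself, and $\diam f_\alpha(\Omega)\to0$ uniformly as $|\alpha|\to\infty$.
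\end{enumerate}
\end{lemma}

\begin{proof}
Since $X=\overline{\inte X}$, (A1) gives $\|Df_\alpha\|\le C\rho^{|\alpha|}$ on $X$. Choose $k\ge1$ with $C\rho^k\le1/4$, and extend $f$ and the $g_i$ holomorphically. By compactness, for small $\varepsilon$ we have $\|Df_\alpha\|\le1/2$ within complex distance $\varepsilon$ of $X$, for all $\alpha\in U^k$. Split an arbitrary $\alpha$ into pieces of length $k$ and a shorter remainder. This gives $C_1\ge1$ and $\rho_1<1$ such that
\[
|f_\alpha(\zeta)-f_\alpha(x)|\le C_1\rho_1^{|\alpha|}|\zeta-x|
\qquad(x\in X,\ \zeta\in\mathbb C^n,\ |\zeta-x|\le\varepsilon).
\]
Shrink $\varepsilon$ so that, within distance $C_1\varepsilon$ of $X$, the extensions are defined and bounded and $Df_u$ is invertible. This proves (1). For (2), let $\Omega$ be the union of the images, under all $f_\alpha$, of the open real $\varepsilon$-neighborhood of $X$. It is open by the inverse function theorem, and $f_\alpha(\Omega)$ lies within $C_1\rho_1^{|\alpha|}\varepsilon$ of $f_\alpha(X)$.
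\end{proof}

For $\omega\in U^\N$, let $\pi(\omega)=\lim_k f_{\omega_k\cdots\omega_1\omega_0}(x)$. By (A1) this limit is uniform and independent of $x\in X$, so $\pi$ is continuous. The \emph{attractor} is the compact set $\Lambda=\pi(U^\N)$. It satisfies $f_u(\Lambda)\subseteq\Lambda$. Taking a long final part of the input history of a point, we obtain:
\begin{equation}\label{eq:min}
\begin{gathered}
\text{for every $z\in\Lambda$ and every neighborhood $B$ of $z$, there is $\gamma\in U^*$}\\
\text{with $z\in f_\gamma(\Lambda)$ and $f_\gamma(\Omega)\subseteq B$.}
\end{gathered}
\end{equation}
The compact sets $R_T=\bigcup_{\alpha\in U^T}f_\alpha(X)$ decrease, and $R_T$ lies within $C\rho^T\diam X$ of $\Lambda$. We fix $u_*\in\inte U$ and its equilibrium $z_*=\pi(u_*,u_*,\dots)$.

For $\alpha\in U^k$, let $W_\alpha(x)\subseteq\R^n$ be the range of the derivative of $f_\alpha(x)$ with respect to $\alpha\in\R^{km}$.

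\begin{definition}[Regular threshold]
Let $g$ be one of the $g_i$, let $\theta\in\R$, and put $\Lambda_\theta=\{z\in\Lambda\mid g(z)=\theta\}$. A point $z\in\Lambda_\theta$ is a \emph{crossing} if $z=f_\beta(z')$ for some $z'\in\Lambda$, $k\ge1$ and $\beta\in\inte U^k$ such that $dg(z)$ does not vanish identically on $W_\beta(z')$. The threshold $\theta$ is \emph{regular} for $g$ if
\begin{itemize}
\item[(R1)] for each $z\in\Lambda_\theta$, there is $\alpha\in U^*$ such that $dg(z)$ does not vanish identically on $Df_\alpha(z)^{-1}W_\alpha(z)$;
\item[(R2)] the crossings are dense in $\Lambda_\theta$.
\end{itemize}
\end{definition}

Regularity does not involve $X_0$ or $S$. Every $\theta\notin g(\Lambda)$ is regular.

\begin{proposition}\label{prop:reg}
All but countably many $\theta\in\R$ are regular for $g$.
\end{proposition}

\begin{proof}
\emph{Condition (R1).} We place $\Lambda$ in an analytic manifold whose tangent directions are produced by input variations.

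Let $d$ be the largest value of $\dim W_\alpha(z)$ over $z\in\Lambda$ and $\alpha\in U^*$. It is attained at some $z_1\in\Lambda$ and $\alpha_1\in\inte U^k$. Choose an affine map $s\mapsto\alpha(s)$ on $\R^d$ with $\alpha(0)=\alpha_1$, and a linear map $L:\R^n\to\R^d$, such that $s\mapsto Lf_{\alpha(s)}(z_1)$ has invertible derivative at $0$. The implicit function theorem gives a ball $B\subseteq\Omega$ about $z_1$ and an analytic map $s(x)$ on $B$, with $s(z_1)=0$, for which
\[
\Gamma(x)=f_{\alpha(s(x))}(x)
\]
has $L\Gamma$ constant. Shrink $B$ so that $\alpha(s(x))\in\inte U^k$ and the derivative in $s$ stays invertible.

Let $Z(x)$ be the range of $\partial_sf_{\alpha(s)}(x)$ at $s=s(x)$. It is a $d$-dimensional complement of $\ker L$. The vector $D\Gamma(x)v$ is the projection of $Df_{\alpha(s(x))}(x)v$ onto $\ker L$ along $Z(x)$. So $\Gamma$ has constant rank $n-d$, and
\begin{equation}\label{eq:ker}
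\ker D\Gamma(x)=Df_{\alpha(s(x))}(x)^{-1}Z(x).
\end{equation}

By \eqref{eq:min}, choose $\gamma$ with $f_\gamma(\Omega)\subseteq B$. For $\beta\in U^j$, put $x=f_{\beta\gamma}(z_*)$ and $\alpha=\alpha(s(x))$. The space $W_{\beta\gamma\alpha}(z_*)$ contains $Z(x)$ and has dimension at most $d$, so it equals $Z(x)$. By \eqref{eq:ker}, the map $\beta\mapsto\Gamma(f_{\beta\gamma}(z_*))$ has zero derivative on the convex set $U^j$. Taking $\beta=u_*\cdots u_*$ shows that its value is $\Gamma(f_\gamma(z_*))$. The points $f_\beta(z_*)$ are dense in $\Lambda$, so $\Gamma\circ f_\gamma$ is constant on $\Lambda$.

The level set $M\subseteq\Omega$ of $\Gamma\circ f_\gamma$ containing $\Lambda$ is an analytic submanifold, by the constant rank theorem. For $z\in\Lambda$ and $\alpha=\alpha(s(f_\gamma(z)))$, equation \eqref{eq:ker} gives
\[
T_zM\subseteq Df_{\gamma\alpha}(z)^{-1}W_{\gamma\alpha}(z).
\]
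Thus (R1) holds unless $\theta$ is a critical value of $g|_M$. By (T3) there are countably many such values.

\emph{Condition (R2).} Exclude the critical values of the functions $\beta\mapsto g(f_\beta(z_*))$ on $\inte U^k$, $k\ge1$. Also exclude the values of $g\circ\pi$ at its local extrema, strict or not. Each of the latter is the maximum or minimum on a member of a countable base of $U^\N$. So only countably many values are excluded.

Let $\theta$ be any other value, let $z=\pi(\omega)\in\Lambda_\theta$, and let $B$ be a neighborhood of $z$. Take a convex open neighborhood of $\omega$ in $U^\N$ that $\pi$ maps into $B$. It contains a point with $g\circ\pi>\theta$ and a point with $g\circ\pi<\theta$. By continuity, both can be chosen with all entries in $\inte U$ and equal to $u_*$ from some index $k$ on. The segment between them contains a point whose image is $f_\beta(z_*)\in B\cap\Lambda_\theta$, with $\beta\in\inte U^k$. This image is a crossing, because $\theta$ is not a critical value.
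\end{proof}

\subsection{Probes and their ideal}

A probe steers a known state exactly onto a threshold. Under the same inputs, every bisimilar state must arrive on that threshold too.

\begin{definition}[Probe]
A \emph{probe} of length $k$ is a pair $(i,a)$, where $a:\Omega\to U^k$ is analytic and
\begin{enumerate}
\item $e_i(f_{a(x)}(x))=0$ for all $x\in\Omega$;
\item for each $x\in X$, the function $\alpha\mapsto e_i(f_\alpha(x))$ takes positive and negative values in every neighborhood of $a(x)$ in $U^k$.
\end{enumerate}
Its \emph{defect} is the analytic function $(x,x')\mapsto e_i(f_{a(x)}(x'))$ on $\Omega\times\Omega$.
\end{definition}

Probes can be prefixed. If $(i,a)$ is a probe with defect $D$ and $b:\Omega\to U^j$ is analytic, then the concatenation $x\mapsto b(x)\,a(f_{b(x)}(x))$ gives a probe with defect $D(F_{b(x)}(x,x'))$. In particular, $D\circ F_\alpha$ is a defect for every $\alpha\in U^*$.

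Let $I$ be the ideal generated by all defects in the ring of analytic germs along $X\times X$. By (T1), finitely many defects $D_1,\dots,D_\nu$ generate $I$. If there is no probe, we take $\nu=1$ and $D_1=0$. Put
\[
\Delta=\max_j|D_j|.
\]
Every defect vanishes at each zero of $\Delta$ in $X\times X$. Hence
\begin{equation}\label{eq:fwd}
q\in X\times X,\quad\Delta(q)=0\quad\Longrightarrow\quad\Delta(F_\alpha(q))=0\text{ for all }\alpha\in U^*.
\end{equation}

For $z\in\Lambda$, let $\cO_z$ be the ring of analytic germs at $(z,z)\in\R^{2n}$, and let $\fm_z$ be its maximal ideal. Let $I_z\subseteq\cO_z$ be the ideal generated by the $D_j$. It contains the germ of every defect. By (A2), composition with $F_\alpha$ is an isomorphism $F_\alpha^*:\cO_{f_\alpha(z)}\to\cO_z$.

\begin{lemma}\label{lem:ideal}
Let $z\in\Lambda$ and $\alpha_0\in U^k$.
\begin{enumerate}
\item $F_{\alpha_0}^*I_{f_{\alpha_0}(z)}=I_z$.
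\item If $E$ is analytic near $(z,z)$ and $E\in I_{z'}$ for points $z'\in\Lambda$ arbitrarily close to $z$, then $E\in I_z$.
\item In the ring of analytic germs in $(q,\alpha)\in\R^{2n}\times\R^{km}$ at $((z,z),\alpha_0)$, the functions $D_j(F_\alpha(q))$ generate the same ideal as the functions $D_j(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $l\ge1$, let $r_l(z)=\dim\big((I_z+\fm_z^l)/\fm_z^l\big)$. Multiply the $D_j$ by the monomials of degree less than $l$ centered at $(z,z)$, and list the Taylor coefficients of order less than $l$ of each product as a column. The resulting matrix is continuous in $z$ and has rank $r_l(z)$. So $r_l$ is lower semicontinuous.

Since each $D_j\circ F_\gamma$ is a defect, $F_\gamma^*I_{f_\gamma(z)}\subseteq I_z$. Therefore $r_l(f_\gamma(z))\le r_l(z)$. By \eqref{eq:min}, any $z'\in\Lambda$ is a limit of points $f_\gamma(z)$, so $r_l(z')\le r_l(z)$. By symmetry, $r_l$ is constant on $\Lambda$.

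(1) The inclusion $F_{\alpha_0}^*I_{f_{\alpha_0}(z)}\subseteq I_z$ is now an equality modulo every $\fm_z^l$. Apply Krull's theorem.

(2) Adjoin the Taylor coefficients of $E$ to the matrix as a further column. The rank stays $r_l$ at the points $z'$, so it is at most $r_l$ at $z$. Thus $E\in I_z+\fm_z^l$ for every $l$, and Krull's theorem applies again.

(3) Put $G_j(q,\alpha)=D_j(F_\alpha(q))$. In the ring in question, let $\tilde\fm$ be the maximal ideal, $\tilde I$ the ideal of the $D_j$, and $\tilde J$ the ideal of the $G_j$.

For each $l$, the class of $G_j(\cdot,\alpha)$ in the finite-dimensional space $\cO_z/(I_z+\fm_z^l)$ is analytic in $\alpha$. It vanishes on $U^k$, which has interior points arbitrarily close to $\alpha_0$. So it vanishes identically near $\alpha_0$. Hence every coefficient in the expansion of $G_j$ in powers of $\alpha-\alpha_0$ lies in $I_z+\fm_z^l$. It follows that $G_j\in\tilde I+\tilde\fm^l$ for all $l$, and so
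\[
G_j(q,\alpha)=\sum_hc_{jh}(q,\alpha)D_h(q)
\]
with analytic $c_{jh}$. This gives $\tilde J\subseteq\tilde I$ and $G_j-G_j(\cdot,\alpha_0)\in\tilde\fm\tilde I$. By (1), the $G_j(\cdot,\alpha_0)$ generate $\tilde I$. Thus $\tilde I=\tilde J+\tilde\fm\tilde I$, and Nakayama's lemma gives $\tilde I=\tilde J$.
\end{proof}

\subsection{Termination of bisimulation refinement}

For the rest of Section~\ref{sec:main}, each $\theta_i$ is assumed to be regular for $g_i$. The next lemma passes from equations to signs.

\begin{lemma}\label{lem:sign}
For $z\in\Lambda$ and all $(x,x')$ close enough to $(z,z)$, the equation $\Delta(x,x')=0$ implies $\sgn e_i(x)=\sgn e_i(x')$ for all $i$.
\end{lemma}

\begin{proof}
Fix $i$ and write $e=e_i$. If $e(z)\ne0$, continuity suffices. Suppose $e(z)=0$. We claim that, near $(z,z)$,
\begin{equation}\label{eq:div}
e(x')=b(x,x')\,e(x)+\sum_jc_j(x,x')D_j(x,x')
\end{equation}
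for some analytic $b$ and $c_j$.

The claim implies the lemma. Indeed, defects vanish on the diagonal, so $e(x)=b(x,x)e(x)$. By (R1), $e$ is not identically zero near $z$, so $b(z,z)=1$. Hence $b>0$ near $(z,z)$, and \eqref{eq:div} gives equal signs wherever $\Delta=0$.

\emph{Step 1: $z$ is a crossing.} Write $z=f_\beta(z_1)$ as in the definition. Choose $v\in\R^{km}$ such that $s\mapsto e(f_{\beta+sv}(z_1))$ has nonzero derivative at $0$. On a neighborhood $B$ of $z_1$, solve $e(f_{\beta+s(x)v}(x))=0$ for an analytic $s(x)$ with $s(z_1)=0$. Shrink $B$ so that the derivative stays nonzero and $\beta+s(x)v\in\inte U^k$.

By \eqref{eq:min}, there are $\gamma$ and $z_0\in\Lambda$ with $f_\gamma(z_0)=z_1$ and $f_\gamma(\Omega)\subseteq B$. Put $\sigma=s\circ f_\gamma$ and $\alpha=\gamma\beta$. The sequence $\gamma$ followed by $\beta+\sigma(x)v$ defines a probe; let $D$ be its defect.

Near $z_0$, the function $e(f_\alpha(x))$ is $\sigma(x)$ times a nonvanishing analytic function. Near $(z_0,z_0)$, the difference $e(f_\alpha(x'))-D(x,x')$ is a multiple of $\sigma(x)$. Therefore
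\[
e(f_\alpha(x'))\in I_{z_0}+e(f_\alpha(x))\,\cO_{z_0}.
\]
Applying $(F_\alpha^*)^{-1}$ and Lemma~\ref{lem:ideal}(1) gives \eqref{eq:div} at $z$.

\emph{Step 2: $z$ is arbitrary.} We use input variations followed by an inverse step, as in the controllability theory of \cite{JS}. By (R1) there are $\alpha$ and $v$ such that the local maps
\[
\varphi_s=f_\alpha^{-1}\circ f_{\alpha+sv}
\]
satisfy $\partial_se(\varphi_s(z))\ne0$ at $s=0$. Here $f_\alpha^{-1}$ is the local inverse sending $f_\alpha(z)$ to $z$. Solve $e(\varphi_{\tau(x)}(x))=0$ for an analytic $\tau$ with $\tau(z)=0$. Near $z$, $\tau$ is $e$ times a nonvanishing analytic function. Define
\[
G(x,x')=(\varphi_{\tau(x)}(x),\varphi_{\tau(x)}(x')),\qquad E(x,x')=e(\varphi_{\tau(x)}(x')).
\]

By Lemma~\ref{lem:ideal}(1), each $D_j\circ F_\alpha^{-1}$ lies in $I_{f_\alpha(z)}$. So $D_j(\varphi_s(x),\varphi_s(x'))$ is a combination of the $D_h(F_{\alpha+sv}(x,x'))$, with coefficients analytic in $(x,x',s)$. By Lemma~\ref{lem:ideal}(3), it is such a combination of the $D_h(x,x')$. Substituting $s=\tau(x)$ gives an identity on a neighborhood of $(z,z)$. It shows that $D_j\circ G\in I_{z'}$ for all $z'\in\Lambda$ near $z$.

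Let $z'$ be a crossing near $z$. Then $\tau(z')=0$, so $G$ fixes $(z',z')$. Compose the identity \eqref{eq:div} at $z'$ with $G$. The first term on the right vanishes, and we obtain $E\in I_{z'}$. By (R2) and Lemma~\ref{lem:ideal}(2), $E\in I_z$. Finally, $e(x')-E(x,x')$ is a multiple of $\tau(x)$, hence of $e(x)$. This proves \eqref{eq:div}.
\end{proof}

\begin{theorem}\label{thm:term}
Assume (A0)--(A2) and regular thresholds. There are $T_0$ and $c\in(0,1]$ such that the compact set
\[
\cP=\bigcup_{\alpha\in U^{T_0}}F_\alpha(X\times X)
\]
has the following properties.
\begin{enumerate}
\item $F_u(\cP)\subseteq\cP$ and $\Delta(F_u(q))\ge c\,\Delta(q)$ for all $q\in\cP$ and $u\in U$.
\item For $(x,x')\in\cP$, we have $x\approx x'$ if and only if $\Delta(x,x')=0$.
\end{enumerate}
Moreover, ${\approx}={\approx_T}$ for all sufficiently large $T$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ideal}(3), each point $((z,z),u_0)$ with $z\in\Lambda$ and $u_0\in U$ has a neighborhood on which $\Delta(q)$ is at most a constant times $\Delta(F_u(q))$. By compactness, there is a neighborhood of $\{(z,z)\mid z\in\Lambda\}$ on which $\Delta\circ F_u\ge c\Delta$ for all $u\in U$ and the conclusion of Lemma~\ref{lem:sign} holds. By (A1), it contains $\cP$ when $T_0$ is large. Invariance of $\cP$ follows from invariance of $X\times X$. This proves (1).

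Let $q=(x,x')\in\cP$. If $\Delta(q)=0$, then by \eqref{eq:fwd} every $F_\alpha(q)$ is a zero of $\Delta$ in $\cP$. Lemma~\ref{lem:sign} then gives $x\approx x'$. Conversely, let $k$ bound the lengths of the probes defining $D_1,\dots,D_\nu$, and suppose $x\approx_kx'$. Each of these probes brings $x$ onto its threshold, and so brings $x'$ there as well. Hence $\Delta(q)=0$. This proves (2), and shows that $\approx_k$ and $\approx$ agree on $\cP$. Consequently ${\approx_{T_0+k}}={\approx}$.
\end{proof}

\subsection{Separating input sequences}

Different pairs of states may need different inputs to be told apart, whereas a violation of opacity must occur along a single run. The next theorem supplies that run. Its counting step replaces iterates by Taylor polynomials, an idea from Yomdin's work on entropy \cite{Yom}.

\begin{theorem}\label{thm:sep}
Assume (A0)--(A2) and regular thresholds. Let $x\in X$, and let $N\subseteq X$ be compact. Suppose that $\{x\}\times N\subseteq\cP$ and that no point of $N$ is bisimilar to $x$. Then there is $\alpha\in U^*$ such that, for each $x'\in N$,
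\[
e_i(f_\beta(x))\,e_i(f_\beta(x'))<0
\]
for some $i$ and some prefix $\beta$ of $\alpha$.
\end{theorem}

\begin{proof}
We may assume $N\ne\emptyset$. By Theorem~\ref{thm:term}(2), $\delta=\min_{x'\in N}\Delta(x,x')$ is positive. In particular, probes exist.

\emph{Step 1: a block that detects non-bisimilarity.} A \emph{block} is a finite list of probes executed in succession, each evaluated at the state reached by the preceding ones. Every nonempty initial part of the list is itself a probe, by prefixing. So a block of $r$ probes has defects $E_1,\dots,E_r$.

By (T1), choose a block whose defects generate an ideal that is maximal among the ideals arising from blocks. Let $b:\Omega\to U^k$ be its full input sequence. Appending the probe of $D_j$ cannot enlarge the ideal. So if all $E_l$ vanish at $q=(q_1,q_2)\in\cP$, then $\Delta(F_{b(q_1)}(q))=0$. By Theorem~\ref{thm:term}(1), $\Delta(q)=0$.

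The set $\cP$ is subanalytic, being an analytic image of a compact semialgebraic set. By (T4) there are $c_1,L>0$ such that
\begin{equation}\label{eq:loj}
\max_l|E_l(q)|\ge c_1\Delta(q)^L\qquad(q\in\cP).
\end{equation}

\emph{Step 2: repetition.} Execute the block $J$ times, starting from $x$. This yields one input sequence $\bar\alpha$, of length $Jk$. Call the end of the $l$th probe in the $j$th repetition the \emph{test} $(j,l)$. For $x'\in X$, let $\psi_{jl}(x')$ be the value of that probe's function $e_i$ at that instant, when $\bar\alpha$ is applied from $x'$. Thus $\psi_{jl}(x)=0$. By Theorem~\ref{thm:term}(1) and \eqref{eq:loj},
\begin{equation}\label{eq:eta}
\max_l|\psi_{jl}(x')|\ge\eta:=c_1(c^{Jk}\delta)^L\qquad(x'\in N,\ 1\le j\le J).
\end{equation}

\emph{Step 3: a sign pattern that no point of $N$ follows.} Cover $N$ by finitely many balls of radius $\varepsilon/2$ centered in $N$, chosen independently of $J$. By Lemma~\ref{lem:nbhd}(1), the $\psi_{jl}$ are bounded on the concentric complex balls of radius $\varepsilon$ by a constant $C_2$ independent of $J$. By Cauchy's estimate along complex lines, the Taylor polynomial $\tilde\psi_{jl}$ of degree $d$ at the center has error at most $C_22^{-d}$ on the smaller ball. So a degree $d=O(J)$ makes every error at most $\eta/4$.

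Within each ball, group the points of $N$ by the signs of the $2Jr$ polynomials $\tilde\psi_{jl}\pm\eta/2$. By (T5) there are $O(J^{2n})$ groups in total.

Fix a group and a point in it. For each $j$, \eqref{eq:eta} gives an index $l(j)$ with $|\tilde\psi_{j,l(j)}|>\eta/2$ at that point. The same inequality, with the same sign, holds throughout the group. Hence $\psi_{j,l(j)}$ has constant sign and modulus greater than $\eta/4$ on the group. A uniformly random $\sigma\in\{-1,1\}^{J\times r}$ agrees with these $J$ signs with probability $2^{-J}$.

For large $J$, the number of groups is less than $2^J$. So there is $\sigma$ such that
\begin{equation}\label{eq:kill}
\text{for each }x'\in N,\quad\sigma_{jl}\,\psi_{jl}(x')<-\eta/4\quad\text{for some }(j,l).
\end{equation}

\emph{Step 4: realizing the pattern.} Execute the $Jr$ probes from $x$ again. This time, replace the input sequence prescribed by each probe at the current state by a nearby one that makes its function $e_i$ nonzero with sign $\sigma_{jl}$. The second condition in the definition of a probe permits this. By continuity of the probes and of $f$, the resulting sequence $\alpha$ can be made arbitrarily close to $\bar\alpha$. Since $N$ is compact, we can keep the change of every $\psi_{jl}$ on $N$ below $\eta/4$. Now \eqref{eq:kill} gives the assertion.
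\end{proof}

\subsection{A necessary and sufficient condition for opacity}

\begin{definition}[Delayed matching]
For $0\le t\le T$, we say that $\mathsf M(t,T)$ holds if the following is true. For every $\alpha\in U^T$ and every run $(x_0,y_0)\cdots(x_T,y_T)$ over $\alpha$ with $x_t\in S$, there is a run $(x'_0,y_0)\cdots(x'_T,y_T)$ over $\alpha$ with $x'_t\notin S$ and $x'_T\approx x_T$.
\end{definition}

\begin{theorem}\label{thm:main}
Assume (A0)--(A2) and regular thresholds. Let $T\ge T_0$, where $T_0$ is as in Theorem~\ref{thm:term} and does not depend on $X_0$ or $S$.
\begin{enumerate}
\item For $t\le T$, no run of any length reveals $t$ if and only if $\mathsf M(t,T)$ holds.
\item $\Sigma$ is initial-state opaque if and only if $\mathsf M(0,T)$ holds.
\item If $R_T\cap S=\emptyset$, then $\Sigma$ is infinite-step opaque if and only if $\mathsf M(t,T)$ holds for all $t<T$.
\end{enumerate}
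The ``if'' parts hold for all thresholds and all $T$.
\end{theorem}

\begin{proof}
Statements (2) and (3) follow from (1), since every run lies in $R_T$ from time $T$ on. We prove (1).

(if:) Take a run that is secret at time $t$. If it is shorter than $T$, extend it to length $T$. Match its first $T$ steps by $\mathsf M(t,T)$. Since $x'_T\approx x_T$, the matching run can be continued with the same outputs under any further inputs. So $t$ is not revealed.

(only if:) Suppose that $\mathsf M(t,T)$ fails for a run $(x_0,y_0)\cdots(x_T,y_T)$ over $\gamma$. Let $N$ be the set of endpoints $x'_T$ of the trajectories under $\gamma$ that satisfy
\[
x'_0\in X_0,\qquad x'_t\notin S,\qquad y_j\in H(x'_j)\quad(0\le j\le T).
\]
These conditions define a closed subset of $X_0$, so $N$ is compact. Also $\{x_T\}\times N\subseteq\cP$, and no point of $N$ is bisimilar to $x_T$.

Extend the run by the sequence $\alpha$ from Theorem~\ref{thm:sep}. Any run over $\gamma\alpha$ that has the same outputs and is non-secret at time $t$ passes through $N$ at time $T$. At some instant the two runs then lie strictly on opposite sides of a threshold, which contradicts equality of the outputs. So the extended run reveals $t$.
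\end{proof}

\section{Verification of Opacity of Polynomial Systems}\label{sec:ver}

In this section, $f$ and the $g_i$ are polynomials and $X,U,X_0,S$ are semialgebraic, all given with rational coefficients. The thresholds supplied to the procedure are rational or real algebraic. We say that $S$ \emph{grazes} the attractor if $S\cap\Lambda=\emptyset$ but $\overline S\cap\Lambda\ne\emptyset$. A set $\{x\in X\mid\phi(x)>\eta\}$, with $\phi$ continuous, can graze it only for the single value $\eta=\max_\Lambda\phi$.

For a chosen notion of opacity, run the following stages for $T=0,1,2,\dots$
\begin{enumerate}
\item If some run of length at most $T$ violates the notion, stop and answer ``not opaque''.
\item Otherwise, stop and answer ``opaque'' if the relevant test succeeds:
\begin{itemize}
\item initial-state: ${\approx_T}={\approx_{T+1}}$ and $\mathsf M(0,T)$;
\item infinite-step: ${\approx_T}={\approx_{T+1}}$, $R_T\cap S=\emptyset$, and $\mathsf M(t,T)$ for all $t<T$;
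\item $K$-step, including $K=0$: $T\ge K$ and $R_{T-K}\cap S=\emptyset$.
\end{itemize}
\end{enumerate}
Here $\mathsf M$ is evaluated with $\approx_T$ in place of $\approx$. Every test is then a first-order formula over the reals and is decided by (T6). The procedure needs no knowledge of $\Lambda$, the probes, or the constants in (A1).

\begin{theorem}\label{thm:dec}
Assume (A0)--(A2) and polynomial data as above. For the current-state, $K$-step and infinite-step notions, assume also that $S$ does not graze $\Lambda$.
\begin{enumerate}
\item Every answer of the procedure is correct.
\item The procedure stops whenever each $\theta_i$ is regular for $g_i$. This excludes only countably many values of each threshold.
\item With the other data fixed, the vectors $\theta\in\R^p$ that satisfy a stopping test at some stage contain an open set whose complement has Lebesgue measure zero. For $p=1$ this complement is closed and countable.
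\end{enumerate}
\end{theorem}

\begin{proof}
(1) A negative answer comes with a violating run. Positive answers for initial-state and infinite-step opacity are correct by \eqref{eq:fix} and the ``if'' parts of Theorem~\ref{thm:main}. If $R_{T-K}\cap S=\emptyset$, secret states occur only before time $T-K$. A run violating $K$-step opacity would then be shorter than $T$, and would have been found.

(2) If $\Sigma$ is not opaque, a violating run is eventually found. If $\Sigma$ is initial-state opaque, its test succeeds for large $T$ by Theorems~\ref{thm:term} and~\ref{thm:main}.

Suppose that one of the other notions holds. Then $\Sigma$ is current-state opaque. If $S$ met $\Lambda$, then \eqref{eq:min} would give $\gamma$ with $f_\gamma(X)\subseteq S$, and any run over $\gamma$ would reveal its last instant. So $S\cap\Lambda=\emptyset$, and by hypothesis $\overline S\cap\Lambda=\emptyset$. Hence $R_T\cap S=\emptyset$ for large $T$. The $K$-step test therefore succeeds eventually. So does the infinite-step test when that notion holds, by Theorems~\ref{thm:term} and~\ref{thm:main}. The count of excluded values is Proposition~\ref{prop:reg}.

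(3) By (T6), the set $\Theta_T$ of vectors $\theta$ satisfying a stopping test at stage $T$ is semialgebraic. The proof of (2) applies to all real regular thresholds, so $\bigcup_T\Theta_T$ has null complement. Each $\Theta_T\setminus\inte\Theta_T$ has dimension less than $p$. It is therefore null, and finite if $p=1$. The open set $\bigcup_T\inte\Theta_T$ has the stated properties.
\end{proof}

Part (3) matters because the rational thresholds are themselves countable. It shows that the thresholds on which the procedure runs forever are nowhere dense.

\section{Necessity of the Assumptions}\label{sec:nec}

In this section, we show that four hypotheses of Theorem~\ref{thm:dec} are needed by any algorithm. A system with a \emph{hidden input} has dynamics $f(x,u,w)$ with $w\in[-1,1]$. Its transitions are labeled by $u$ alone, and $w$ is chosen nondeterministically.

\begin{theorem}\label{thm:undec}
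Consider systems with rational polynomial data and one comparator that satisfy (A0). Initial-state opacity is undecidable in each of the following cases:
\begin{enumerate}
\item (A1) and (A2) hold, and the threshold is $0$, not necessarily regular;
\item (A2) holds, and (A1) is weakened to $\rho=1$;
\item (A1) holds, and (A2) is dropped;
\item there is a hidden input, and (A1) and (A2) hold with $(u,w)$ as the input.
\end{enumerate}
In cases (2)--(4), this is true for every fixed rational threshold $\theta\in(-1/2,1/2)$.
\end{theorem}

\begin{proof}
We reduce from the modified Post correspondence problem \cite{HU}, using the matrix encoding familiar from probabilistic automata; see \cite{BC}. An instance consists of pairs of nonempty words $(\mathsf a_j,\mathsf b_j)$, $0\le j\le k$, over $\{1,2\}$, with $k\ge1$ and $\mathsf a_0\ne\mathsf b_0$. A solution is a sequence of indices with $\mathsf a_0\mathsf a_{j_1}\cdots\mathsf a_{j_t}=\mathsf b_0\mathsf b_{j_1}\cdots\mathsf b_{j_t}$.

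Read the two concatenations as ternary numerals $a$ and $b$; this encoding is injective. Appending the $j$th pair acts on $(a^2,ab,b^2,a,b,1)$ by an upper triangular integer matrix $A_j$ with positive diagonal. Let $A(\mu)=\sum_j\mu_jA_j$, where $\mu$ ranges over the probability simplex, parametrized by $(\mu_1,\dots,\mu_k)$. Every $A(\mu)$ is invertible.

Choose a rational $\lambda>0$ with $\|\lambda A(\mu)\|_\infty\le1/2$ for all $\mu$. Let $\xi^0\in[-1,1]^6$ be a positive rational multiple of the vector of $(\mathsf a_0,\mathsf b_0)$. All four systems contain the subsystem
\[
\xi^+=\lambda A(\mu)\xi
\]
with observed input $\mu$, where the superscript $+$ denotes the next value. Put $\ell_0(\xi)=\xi_6$, $\ell_1(\xi)=\xi_1-2\xi_2+\xi_3$ and $\ell=2\ell_1-\ell_0$.

A vector reached from $\xi^0$ is a convex combination of vectors reached with vertex inputs. For the latter, $\ell_0>0$ and $\ell_1=(a-b)^2\ell_0$. Therefore, starting from $\xi^0$:
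\begin{itemize}
\item if there is no solution, then $\ell_1\ge\ell_0>0$, and so $\ell>0$, at all times and under all inputs;
\item if there is a solution, then some input sequence gives $\ell_1=0<\ell_0$, and so $\ell<0$, at some time $t\ge1$.
\end{itemize}
In each case we build a system that is opaque exactly when there is no solution.

(1) Add a coordinate with $\zeta^+=\zeta/2$. Take $X=[-1,1]^7$, $g=\ell(\xi)+\zeta$, $X_0=\{(\xi^0,0),(0,1)\}$ and $S=\{\zeta<1/2\}$. Runs from the non-secret initial state read only $1$. A run from the secret one can read $-1$ exactly when there is a solution.

(2) Keep $\xi$, $\zeta$ and the inequality defining $S$. Add $r^+=r-(\ell(\xi)+\zeta)/80$, and let $g=r$. Since $|r^+-r|\le\|(\xi,\zeta)\|_\infty/8$, the linear dynamics are nonexpansive in the norm $|r|+\|(\xi,\zeta)\|_\infty$. Let $X$ be the ball of radius $2$ in this norm, and let $X_0=[-1,1]\times\{(\xi^0,0),(0,1)\}$. Along any run, $r$ moves by at most $1/4$ in total.

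From non-secret initial states, $r$ decreases strictly. As $r_0$ varies, these runs produce exactly the nonincreasing output sequences. If there is no solution, $r$ also decreases strictly from secret initial states, so the system is opaque. If there is a solution, $r$ increases at some step, and a suitable $r_0\in[-1,1]$ makes it cross $\theta$ at that step. The reading $-1$ followed by $1$ reveals the instant $0$.

(3) and (4). To $\xi$ add coordinates $r,s_0,s_1$, and let $X=[-1,1]^9$. Let $r^+=(r+v)/2$, where $v\in[-1,1]$ is a further observed input. Put
\[
g=r+s_0\ell_0(\xi)+2s_1\ell_1(\xi),\qquad S=\{s_0<1/2\}.
\]
The only secret initial state is the origin, from which $g=r$ at all times. The non-secret initial states have $r=0$, $\xi=\xi^0$, $s_0=1$ and $s_1\in[-1,1]$. The remaining dynamics are
\[
(s_0,s_1)^+=
\begin{cases}
(s_0^3,\ 4s_1^3-3s_0^2s_1)/36&\text{in case (3)},\\
(s_0/2,\ (s_1+3ws_0)/8)&\text{in case (4)}.
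\end{cases}
\]
Both systems preserve $X$ and are $1/2$-Lipschitz in the state for the maximum norm. The second also satisfies (A2).

From non-secret initial states we always have $s_0>0$. The ratio $\chi=s_1/s_0$ obeys $\chi^+=4\chi^3-3\chi$ in case (3) and $\chi^+=(\chi+3w)/4$ in case (4). For any signs $y_0,\dots,y_T$, we can arrange $y_t\chi_t\ge1/2$ for all $t$. In case (3), this is because the cubic maps each of $[-1,-1/2]$ and $[1/2,1]$ onto $[-1,1]$. In case (4), take $\chi_0=y_0$ and $w_t=y_{t+1}$.

Suppose there is no solution, and let $y_0\cdots y_T$ be the output of a run from the origin. Along the non-secret trajectory just described,
\[
y_t(g-\theta)\ge y_t(r_t-\theta)+s_0(\ell_1-\ell_0)\ge0.
\]
So that trajectory admits the same output, and the system is opaque.

Suppose there is a solution. At the corresponding time $t$, $g-r=s_0\ell_0$ is the same positive number on all trajectories from non-secret initial states. Choose $v$ so that $r_t$ lies below $\theta$ by less than this number. The run from the origin then reads $-1$ at time $t$, while all the others read $1$.
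\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[A continuum of bisimulation classes]
Let $X=[-1,1]^2$ and $U=[-1,1]$. Write the state as $(a,b)$, and let
\[
a^+=\frac{a+b^2+2u}{4},\qquad b^+=\frac{(4+a)b}{8},\qquad g=a.
\]
The Jacobian has maximum norm at most $3/4$ and determinant $(4+a-2b^2)/32>0$. So (A1) and (A2) hold. The attractor is $[-2/3,2/3]\times\{0\}$, and every $\theta\ne\pm2/3$ is regular.

Let $|\theta|<2/3$. For each input, the pair $(a,b^2)$ evolves by a map of its own, so $(a,b)\approx(a,-b)$. This map is injective, because $(4+a)^2b^2$ increases strictly with $b^2$ when $a+b^2$ is fixed.

There are no other bisimilar pairs. The constant input $3\theta/2$ drives any state towards $(\theta,0)$, after which the input can hold $a=\theta$ forever. A bisimilar state must then have $a=\theta$ at the same instants, and two consecutive instants determine its $b^2$. By injectivity, the two initial states had the same $(a,b^2)$.

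Thus $X/{\approx}$ is the rectangle $[-1,1]\times[0,1]$, and no finite bisimulation quotient exists. Nevertheless, Theorem~\ref{thm:main} settles opacity for every compact $X_0$ and open $S$. The system is initial-state opaque if and only if $(a,-b)\in X_0\setminus S$ for every $(a,b)\in X_0\cap S$.
\end{example}

\begin{example}[The delay is needed]
Let $x^+=(x+u)/4$ on $X=U=[-1,1]$, with $g=x$ and $\theta=0.4$. Let $X_0=\{0.7,0.8,0.9\}$ and $S=(0.75,0.85)$. All runs read $1$ at time $0$ and $-1$ from time $2$ on. The reading at time $1$ compares $x_0+u_0$ with $1.6$. So the three initial states are pairwise non-bisimilar, and $\mathsf M(0,0)$ fails. However, a run from $0.8$ is matched from $0.9$ if it reads $1$ at time $1$, and from $0.7$ otherwise. Hence $\mathsf M(0,2)$ holds and the system is initial-state opaque.
\end{example}

\section{Conclusion}\label{sec:conc}

We showed that the bisimulation approach to exact opacity does not need a finite quotient. Under (A0)--(A2), and outside countably many values of each threshold, bisimilarity is finitely determined and delayed matching characterizes initial-state opacity. For polynomial data this decides initial-state opacity, and also the other three notions when the secret set does not graze the attractor.

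The proof uses Noetherianity and gives no bound on the stage at which the procedure stops. It also uses that inputs vary continuously, and that each reading is possible on a closed set. Quantitative bounds, finite input alphabets, and comparators with a fixed tie-breaking rule are not settled here.

\begin{thebibliography}{99}
\bibitem{BM} E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, \emph{Publ. Math. IH\'ES} 67 (1988), 5--42.
\bibitem{BC} V. D. Blondel and V. Canterini, Undecidable problems for probabilistic automata of fixed dimension, \emph{Theory Comput. Syst.} 36 (2003), 231--245.
\bibitem{BKMR} J. W. Bryans, M. Koutny, L. Mazar\'e and P. Y. A. Ryan, Opacity generalised to transition systems, \emph{Int. J. Inf. Secur.} 7 (2008), 421--435.
\bibitem{Del} D. F. Delchamps, Extracting state information from a quantized output record, \emph{Systems Control Lett.} 13 (1989), 365--372.
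\bibitem{FT} D. Fan and D. C. Tarraf, Output observability of systems over finite alphabets with linear internal dynamics, arXiv:1607.03193.
\bibitem{Fri} J. Frisch, Points de platitude d'un morphisme d'espaces analytiques complexes, \emph{Invent. Math.} 4 (1967), 118--138.
\bibitem{HU} J. E. Hopcroft and J. D. Ullman, \emph{Introduction to Automata Theory, Languages, and Computation}, Addison-Wesley, 1979.
\bibitem{JS} B. Jakubczyk and E. D. Sontag, Controllability of nonlinear discrete-time systems: a Lie-algebraic approach, \emph{SIAM J. Control Optim.} 28 (1990), 1--33.
\bibitem{JK} V. M. John and V. Katewa, On connections between opacity and security in linear systems, arXiv:2206.06074.
\bibitem{KS} R. Koplon and E. D. Sontag, Linear systems with sign-observations, \emph{SIAM J. Control Optim.} 31 (1993), 1245--1266.
\bibitem{LTYZ} S. Liu, A. Trivedi, X. Yin and M. Zamani, Secure-by-construction synthesis of cyber-physical systems, \emph{Annu. Rev. Control} 53 (2022), 30--50.
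\bibitem{LZ} S. Liu and M. Zamani, Verification of approximate opacity via barrier certificates, \emph{IEEE Control Syst. Lett.} 5 (2021), 1369--1374.
\bibitem{Mat} H. Matsumura, \emph{Commutative Ring Theory}, Cambridge University Press, 1986.
\bibitem{Maz} L. Mazar\'e, Using unification for opacity properties, in \emph{Proc. Workshop on Issues in the Theory of Security}, 2004.
\bibitem{PR} R. Pollack and M.-F. Roy, On the number of cells defined by a set of polynomials, \emph{C. R. Acad. Sci. Paris} 316 (1993), 573--577.
\bibitem{RCM} B. Ramasubramanian, R. Cleaveland and S. I. Marcus, Notions of centralized and decentralized opacity in linear systems, \emph{IEEE Trans. Automat. Control} 65 (2020), 1442--1455.
\bibitem{SH} A. Saboori and C. N. Hadjicostis, Verification of initial-state opacity in security applications of discrete event systems, \emph{Inform. Sci.} 246 (2013), 115--132.
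\bibitem{Son} E. D. Sontag, On the observability of polynomial systems, I: finite-time problems, \emph{SIAM J. Control Optim.} 17 (1979), 139--151.
\bibitem{SS} J. Sou\v{c}ek and V. Sou\v{c}ek, Morse--Sard theorem for real-analytic functions, \emph{Comment. Math. Univ. Carolin.} 13 (1972), 45--51.
\bibitem{Sus} H. J. Sussmann, Single-input observability of continuous-time systems, \emph{Math. Systems Theory} 12 (1979), 371--393.
\bibitem{Tar} A. Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}, University of California Press, 1951.
\bibitem{TLSG} Y. Tong, Z. Li, C. Seatzu and A. Giua, Decidability of opacity verification problems in labeled Petri net systems, \emph{Automatica} 80 (2017), 48--53.
\bibitem{War} H. E. Warren, Lower bounds for approximation by nonlinear manifolds, \emph{Trans. Amer. Math. Soc.} 133 (1968), 167--178.
\bibitem{Yin} X. Yin, Opacity in discrete event systems: a perspective and overview, arXiv:2602.22713.
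\bibitem{YL} X. Yin and S. Lafortune, A new approach for the verification of infinite-step and $K$-step opacity using two-way observers, \emph{Automatica} 80 (2017), 162--171.
\bibitem{YZL} X. Yin, M. Zamani and S. Liu, On approximate opacity of cyber-physical systems, \emph{IEEE Trans. Automat. Control} 66 (2021), 1630--1645.
\bibitem{Yom} Y. Yomdin, Volume growth and entropy, \emph{Israel J. Math.} 57 (1987), 285--300.
\bibitem{ZYZ} K. Zhang, X. Yin and M. Zamani, Opacity of nondeterministic transition systems: a (bi)simulation relation approach, \emph{IEEE Trans. Automat. Control} 64 (2019), 5116--5123; arXiv version, February 2018.
\end{thebibliography}

\end{document}
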